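# A Short Proof of Global Convergence for Levenberg–Marquardt Methods Based on Probabilistic Gradient Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Gratton, and Vicente proved that a Levenberg–Marquardt method with random gradient models and inexact steps drives a subsequence of the true gradients to zero with probability one. Their hypotheses include a Lipschitz gradient on the initial level set, bounded Jacobian models, and known lower bounds, bounded away from zero, on the conditional probabilities that the gradient models are accurate. We give a simpler, self-contained proof of this theorem. One completion of a square replaces the solver-by-solver estimates of the step, so that any step achieving a fraction of the Cauchy decrease is covered. One inequality between expectations, followed by Fatou's lemma, replaces the auxiliary random walk and the limit theorem for submartingales.

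**Key words.** Levenberg–Marquardt method, nonlinear least squares, random models, inexactness, almost sure convergence, Fatou's lemma

## 1. Introduction

This paper deals with nonlinear least squares problems in which the objective can be evaluated exactly, but its gradient is known only through a random model. Motivated by ensemble methods in data assimilation, Bergou, Gratton, and Vicente [3] designed a Levenberg–Marquardt method for such problems. Their main result [3, Theorem 5.1] is that, under the smoothness, accuracy, and step conditions recalled below, the limit inferior of the true gradient norms is zero almost surely.

Their proof rests on two technical components. The first shows that an accurate model yields a successful step once the regularization parameter is large. It uses two estimates of the step [3, Lemma 5.1], derived separately for three subproblem solvers, twice through the Sherman–Morrison–Woodbury formula. These estimates later became an assumption in [2, Assumption 4.4].

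The second component comes from the trust-region analysis of Bandeira, Scheinberg, and Vicente [1]. It compares the logarithm of the regularization parameter with an auxiliary random walk. It then invokes the theorem that a submartingale with bounded increments almost surely converges or is unbounded above, a consequence of the martingale convergence theorem [9, section 5.3]. The same route is taken for direct search in [11] and, recently, for a derivative-free Levenberg–Marquardt method in [10, Theorem 4.6].

Other analyses of methods with random models count iterations or bound expected hitting times [4, 5, 7], [11, section 4]. They need the probability of an accurate model to lie strictly above the threshold at which the logarithm of the step parameter has no drift. The theorem of [3] includes the threshold itself, which is reached when the algorithm knows that probability exactly. Below the corresponding threshold, direct search can fail to converge [12].

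We keep the overall plan of [1, 3] and remove both technical components. For the first, we let the regularization term absorb the gradient error and the curvature of the objective, after which the step disappears from the estimate. Related uses of a quadratic term are familiar from regularized Gauss–Newton methods [14] and inexact first order oracles [8]. For the second, we note that the logarithm of the regularization parameter tends to infinity, while its mean stays bounded on the runs where the parameter and the gradient both remain large. Such runs must therefore have probability zero. This is the idea behind the Foster–Lyapunov criterion for nonevanescence of Markov chains [13, section 9.4]. Both devices are classical, and our contribution is the proof obtained from them. It uses no result of [3], and from probability it needs only conditional expectations and Fatou's lemma.

The algorithm and its probabilistic assumption are recalled in section 2, and the admissible steps in section 3. The convergence proof is in section 4. Section 5 compares its hypotheses with the original ones. All norms are Euclidean or spectral, and $1_A$ is the indicator of an event $A$.

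## 2. The Levenberg–Marquardt method with probabilistic gradient models

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and consider

$$\min_{x\in\mathbb{R}^n} f(x)=\tfrac12\|F(x)\|^2 .$$

At an iterate $x_j$ one has a regularization parameter $\gamma_j$, a gradient model $g_{m_j}$, and a Jacobian model $J_{m_j}$. The step $s_j$ approximately minimizes

$$m_j(x_j+s)-m_j(x_j)=g_{m_j}^\top s+\tfrac12\|J_{m_j}s\|^2+\tfrac12\gamma_j^2\|s\|^2. \tag{1}$$

We write $\Delta_j=m_j(x_j)-m_j(x_j+s_j)$ for the predicted reduction. The following is [3, Algorithm 3.1], except that the guesses $p_j$ need not be bounded away from one.

**Algorithm 2.1.**

**Initialization.** Fix $\eta_1\in(0,1)$, $\eta_2>0$, $\gamma_{\min}>0$, $\lambda>1$, $p_{\min}\in(0,1]$, $x_0\in\mathbb{R}^n$, and $\gamma_0\ge\gamma_{\min}$.

**For** $j=0,1,2,\dots$

1. Compute an approximate minimizer $s_j$ of (1).
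2. Let $\rho_j=[f(x_j)-f(x_j+s_j)]/\Delta_j$, with $\rho_j=0$ if $\Delta_j=0$.
3. Choose $p_j\in[p_{\min},1]$. Let $x_{j+1}=x_j+s_j$ if $\rho_j\ge\eta_1$, and $x_{j+1}=x_j$ otherwise. Let

$$\gamma_{j+1}=\begin{cases}\max\{\lambda^{1-1/p_j}\gamma_j,\ \gamma_{\min}\} & \text{if } \rho_j\ge\eta_1 \text{ and } \|g_{m_j}\|\ge\eta_2/\gamma_j^2,\\[2pt] \lambda\gamma_j & \text{otherwise.}\end{cases}$$

An iteration falling in the first case is called *very successful*. In both cases,

$$\gamma_{\min}\le\gamma_{j+1}\le\lambda\gamma_j. \tag{2}$$

The models are random, and $m_j$, $x_j$, $\gamma_j$ are realizations of $M_j$, $X_j$, $\Gamma_j$. As in [1], $M_j$ carries all the randomness of iteration $j$. Thus $X_j$ and $\Gamma_j$ are measurable with respect to $\mathcal{F}_{j-1}=\sigma(M_0,\dots,M_{j-1})$, where $\mathcal{F}_{-1}$ is trivial. The next condition is the $(p_j)$-probabilistic accuracy required in [3, Theorem 5.1].

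*Assumption 2.1.* There are constants $\kappa_{eg},\alpha>0$ such that, for every $j$, the event

$$S_j=\left\{\|g_{M_j}-\nabla f(X_j)\|\le\kappa_{eg}/\Gamma_j^{\alpha}\right\}$$

satisfies $p_j^*:=P(S_j\mid\mathcal{F}_{j-1})\ge p_j$ almost surely.

## 3. Inexact solution of the subproblems

All we ask of the step is a fraction of the Cauchy decrease.

*Assumption 3.1.* There is a constant $\theta_{fcd}>0$ such that, in every realization and for every $j$,

$$\Delta_j\ge\frac{\theta_{fcd}}{2}\,\frac{\|g_{m_j}\|^2}{\|J_{m_j}\|^2+\gamma_j^2}.$$

Three steps are considered in [3]:

- The *Cauchy step* minimizes (1) along $-g_{m_j}$.
- A *truncated-CG step* results from one or more conjugate gradient iterations on (1), started at zero.
- An *inexact normal equations step* satisfies, for a fixed $\beta_{in}\in(0,1)$,

$$(J_{m_j}^\top J_{m_j}+\gamma_j^2I)s_j=-g_{m_j}+r_j,\qquad \|r_j\|^2\le\frac{\beta_{in}\gamma_j^2\,\|g_{m_j}\|^2}{\|J_{m_j}\|^2+\gamma_j^2}. \tag{3}$$

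A further bound on $r_j$ is imposed in [3, Assumption 4.2], but we will not need it. The routine verification of the next lemma is essentially that of [3, section 4] and is given in the appendix.

**Lemma 3.1.** *The Cauchy and truncated-CG steps satisfy Assumption 3.1 with $\theta_{fcd}=1$. Steps of the form (3) satisfy it with $\theta_{fcd}=1-\beta_{in}$.*

## 4. Global convergence to first order critical points

The remaining hypothesis is [3, Assumption 5.1].

*Assumption 4.1.* The gradient $\nabla f$ is Lipschitz continuous with constant $\nu$ on $L(x_0)=\{x: f(x)\le f(x_0)\}$. There is a constant $\kappa_{Jm}$ such that $\|J_{m_j}\|\le\kappa_{Jm}$ in every realization and for every $j$.

Since $\|J_{m_j}\|^2+\gamma_j^2\le(1+\kappa_{Jm}^2/\gamma_{\min}^2)\gamma_j^2$, Assumptions 3.1 and 4.1 provide a constant $c\in(0,1]$ such that

$$\Delta_j\ge c\,\|g_{m_j}\|^2/\gamma_j^2. \tag{4}$$

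In particular, $f(x_j)$ is nonincreasing and the iterates stay in $L(x_0)$.

We first determine what an accurate model does when the regularization parameter is large.

**Lemma 4.1.** *Let Assumptions 3.1 and 4.1 hold, and let $\kappa_{eg},\alpha>0$. For each $\epsilon>0$ there is a constant $b_\epsilon$ such that, in every realization, the conditions*

$$\|\nabla f(x_j)\|\ge\epsilon,\qquad \gamma_j\ge b_\epsilon,\qquad \|g_{m_j}-\nabla f(x_j)\|\le\kappa_{eg}/\gamma_j^\alpha$$

*imply $\gamma_{j+1}=\lambda^{1-1/p_j}\gamma_j$.*

*Proof.* Take $b_\epsilon\ge\lambda^{1/p_{\min}}\gamma_{\min}$ so large that

$$b_\epsilon^2\ge\max\{4\nu,\ 2\eta_2/\epsilon\}\qquad\text{and}\qquad \kappa_{eg}/b_\epsilon^\alpha\le\tfrac{\epsilon}{2}\sqrt{(1-\eta_1)c}.$$

Then $\lambda^{1-1/p_j}\gamma_j\ge\gamma_{\min}$, so it suffices to show that the iteration is very successful.

Drop the index $j$, and write $g=g_{m_j}$ and $e=\|g-\nabla f(x)\|$. Since $e\le\epsilon/2$, we have $\|g\|\ge\epsilon/2\ge\eta_2/\gamma^2$. By (4), it follows that $\Delta>0$ and

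$$e^2\le(1-\eta_1)c\|g\|^2\le(1-\eta_1)\gamma^2\Delta.$$

Let $\varphi(t)=f(x+ts)$, and note from (1) that $g^\top s\le-\Delta-\frac12\gamma^2\|s\|^2$. If $t\in[0,1]$ and $\varphi(t)\le\varphi(0)$, then $x+ts\in L(x_0)$, and hence

$$\begin{aligned}\varphi'(t)&\le g^\top s+e\|s\|+\nu\|s\|^2\\ &\le-\Delta+e\|s\|-\tfrac14\gamma^2\|s\|^2\\ &\le-\Delta+e^2/\gamma^2\ \le\ -\eta_1\Delta.\end{aligned} \tag{5}$$

The third inequality is $(e/\gamma-\gamma\|s\|/2)^2\ge0$.

Let $\bar t$ be the largest $t\in[0,1]$ such that $\varphi\le\varphi(0)$ on $[0,t]$. By (5), $\varphi'(\bar t)<0$, which forces $\bar t=1$. So (5) holds on all of $[0,1]$, and integrating it gives $\rho\ge\eta_1$. ∎

Next we show that the regularization parameter diverges, whatever the quality of the models. The statement is that of [3, Lemma 5.3]. The proof is a one-step form of the summability arguments in [11, section 4] and [6, Lemma 4.3].

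**Lemma 4.2.** *Under Assumptions 3.1 and 4.1, $\gamma_j\to\infty$ in every realization.*

*Proof.* Let $u_j=\gamma_j^{-6}$. At a very successful iteration, $u_{j+1}\le\lambda^{6/p_{\min}}u_j$, and (4) gives $f(x_j)-f(x_{j+1})\ge\eta_1c\,\eta_2^2u_j$. At any other iteration, $u_{j+1}=\lambda^{-6}u_j$. Thus, with $C=\lambda^{6/p_{\min}}/(\eta_1c\,\eta_2^2)$,

$$u_{j+1}\le\lambda^{-6}u_j+C\,[f(x_j)-f(x_{j+1})]\qquad\text{for all } j.$$

The last term tends to zero because $f(x_j)$ is nonincreasing and nonnegative. Hence $\limsup u_j\le\lambda^{-6}\limsup u_j$. As $0<u_j\le\gamma_{\min}^{-6}$, this means $u_j\to0$. ∎

The main result now follows by taking expectations.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold. Let the steps satisfy Assumption 3.1, as each of the three steps of section 3 does. Then the iterates of Algorithm 2.1 satisfy, almost surely,*

$$\liminf_{j\to\infty}\|\nabla f(X_j)\|=0.$$

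*Proof.* Let $Y_j=\log_\lambda(\Gamma_j/\gamma_{\min})$. By (2), $0\le Y_j\le Y_0+j$, and by Lemma 4.2, $Y_j\to\infty$. Fix a rational $\epsilon>0$ and an integer $k\ge0$. For $j\ge k$, define the decreasing events

$$A_j=\left\{\|\nabla f(X_i)\|\ge\epsilon\ \text{ and }\ \Gamma_i\ge b_\epsilon\ \text{ for } i=k,\dots,j\right\}\in\mathcal{F}_{j-1},$$

and let $A=\bigcap_{j\ge k}A_j$. Since $\Gamma_j\to\infty$, every realization with $\liminf\|\nabla f(x_j)\|>0$ lies in $A$ for one of the countably many pairs $(\epsilon,k)$. It is therefore enough to show that $P(A)=0$.

Apply Lemma 4.1 when $S_j$ occurs and (2) when it does not. Almost surely on $A_j$, this gives

$$Y_{j+1}-Y_j\ \le\ 1-\frac{1_{S_j}}{p_j}\ \le\ 1-\frac{1_{S_j}}{p_j^*}.$$

The right-hand side has conditional expectation zero given $\mathcal{F}_{j-1}$, so

$$E(Y_{j+1}1_{A_{j+1}})\le E(Y_{j+1}1_{A_j})\le E(Y_j1_{A_j}).$$

Consequently $E(Y_j1_A)\le E(Y_k1_{A_k})\le Y_0+k$ for all $j\ge k$. But $Y_j\to\infty$ on $A$, so Fatou's lemma forces $P(A)=0$. ∎

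## 5. Conclusions

Theorem 4.1 contains [3, Theorem 5.1], including probabilities that vary with the iteration and the threshold case $p_j=p_j^*$. Its proof involves no bound on the step length, no matrix inversion formula, and no martingale limit theorem.

Three hypotheses of [3] disappear with the tools that required them. The residual bound $\|r_j\|\le\theta_{in}\|g_{m_j}\|/\gamma_j^\alpha$ and the restriction $\alpha\le2$ were used there to estimate the step and the ratio $\rho_j$. The condition $p_j\le p_{\max}<1$ was used to keep the auxiliary random walk from converging. Without it, the case of exact gradients with $p_j=1$ is covered as well.

Finally, the Taylor bound in [3, Lemma 5.2] uses Lipschitz continuity along a trial step that is not known in advance to lie in $L(x_0)$. In [1] this point is handled by assuming smoothness on an enlarged set. The proof of Lemma 4.1 shows that the steps which matter stay in $L(x_0)$, so the assumption as stated in [3] does suffice.

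## Appendix

*Proof of Lemma 3.1.* Write $g=g_{m_j}$, $H=J_{m_j}^\top J_{m_j}+\gamma_j^2I$, and $\mu=\|J_{m_j}\|^2+\gamma_j^2$, and drop the index $j$. The eigenvalues of $H$ lie in $[\gamma^2,\mu]$.

The step $-g/\mu$ reduces the model by at least $\|g\|^2/(2\mu)$. The Cauchy step minimizes the model over a ray containing $-g/\mu$, and a truncated-CG step minimizes it over a Krylov subspace containing $-g/\mu$. Both therefore achieve at least this reduction.

For a step of the form (3), substituting $s=H^{-1}(r-g)$ in (1) gives

$$2\Delta=g^\top H^{-1}g-r^\top H^{-1}r\ \ge\ \frac{\|g\|^2}{\mu}-\frac{\|r\|^2}{\gamma^2}\ \ge\ (1-\beta_{in})\frac{\|g\|^2}{\mu}.\qquad ∎$$

The constant $2(1-\beta_{in})$ in [3, Lemma 4.1] results from a dropped factor $1/2$, which has no effect on convergence.

## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, *Convergence of trust-region methods based on probabilistic models*, SIAM J. Optim., 24 (2014), pp. 1238–1264.

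[2] E. Bergou, Y. Diouane, V. Kungurtsev, and C. W. Royer, *A stochastic Levenberg–Marquardt method using random models with application to data assimilation*, arXiv:1807.02176, version of July 2018.

[3] E. Bergou, S. Gratton, and L. N. Vicente, *Levenberg–Marquardt methods based on probabilistic gradient models and inexact subproblem solution, with application to data assimilation*, SIAM/ASA J. Uncertain. Quantif., 4 (2016), pp. 924–951.

[4] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg, *Convergence rate analysis of a stochastic trust-region method via supermartingales*, INFORMS J. Optim., 1 (2019), pp. 92–119.

[5] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program., 169 (2018), pp. 337–375.

[6] X. Chen and J. Fan, *On the global complexity of a derivative-free Levenberg–Marquardt algorithm via orthogonal spherical smoothing*, arXiv:2407.12542, 2024.

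[7] Y. Chen and P. Xie, *Random-subspace ellipsoidal trust-region methods for derivative-free optimization*, arXiv:2610.24866, 2026.

[8] O. Devolder, F. Glineur, and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014), pp. 37–75.

[9] R. Durrett, *Probability: Theory and Examples*, 4th ed., Cambridge University Press, Cambridge, 2010.

[10] Y. Feng, C. Wang, and J. Fan, *A derivative-free Levenberg–Marquardt method for sparse nonlinear least squares problems*, arXiv:2507.06772, 2025.

[11] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[12] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, arXiv:2606.01320, 2026.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, Cambridge, 2009.

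[14] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.
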